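# The Computational Cost of MMSE Estimation From Local Measurement Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how closely an efficient algorithm can approach the minimum mean squared error (MMSE) when a signal on a lattice is observed twice, once through a short-range filter and once in white Gaussian noise. We take the worst case over independent two-valued coefficients, spatially varying filters, and independent noise of arbitrary distribution at the filter output. For images, the smallest excess error per pixel attainable with $\tau$ logical operations is $(\log\log\tau)^{-3/4+o(1)}$, for budgets ranging from quadratic to subexponential. The upper bound is unconditional. The lower bound assumes subexponential hardness of learning parity with noise (LPN). Under the same assumption, we construct three-dimensional systems in which no efficient algorithm appreciably improves on the partially linear estimator, although the MMSE is smaller by an arbitrarily large constant factor. In both dimensions the hard systems are tuned to the noise level. After averaging over that level, the excess error for images is $O(1/\log\tau)$, which is optimal if LPN is exponentially hard.

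## I. Introduction

Suppose that a random signal $X$ is to be recovered from a filtered version $Y$ and a noisy version $Z$. Under a sparse prior, the conditional mean $\mathbb E[X|Y,Z]$ is a sum of exponentially many terms. This has motivated truncating the sum [2], and it led Michaeli, Sigalov and Eldar [1] to the partially linear MMSE (PLMMSE) estimator, the best estimator of the form $\mathbf AY+f(Z)$. The length of one formula, however, does not tell us how much accuracy an efficient method must give up.

Posterior sampling is known to be hard for general priors or general measurement matrices [3], [4]. Blur is more special, because it couples only nearby coefficients. For discrete models on lattices and other amenable graphs, El Alaoui and Montanari [5] proved that local algorithms are asymptotically optimal for *almost every* amount of erasure side information. Their result leaves open what happens at a prescribed noise level, and how the cost must grow with the accuracy.

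In this paper we answer both questions for the class of short-range systems defined in Section II. In two dimensions, the MMSE can be approached in linear time at every noise level. Under a standard hardness assumption, the worst-case cost per pixel of an excess error $\varepsilon$ is
$$\exp\exp\big(\varepsilon^{-4/3+o(1)}\big).$$
In three dimensions, the same assumption rules out every efficient approximation scheme. An information–computation gap thus exists on the cubic lattice, even though a noisy copy of every variable is observed. These lower bounds concern all algorithms, local or not.

Our upper bound rests on the Imry–Ma mechanism [6], [7], by which disorder removes first-order phase transitions in the plane. For general spin systems in an independent random field, Dario, Harel and Peled [8] obtained the rate $(\log\log L)^{-1/4}$ in a box of side $L$. We prove the rate $(\log L)^{-3/4}$ for estimation, where the field is correlated with the signal. The proof adapts the multiscale polygon that Ding and Wirth [9] used for the random-field Ising model. The exponent $3/4$ goes back to Leighton and Shor [10].

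Our lower bounds use linear hashing in the manner of Slepian and Wolf [11], the commitments of [12], and a masking of circuits by random bits as in the spatially local cryptography of [13]. A cryptographic circuit alone hides only a short string. The main task is to build a local system in which a short string controls the estimation error of a large region.

Section II defines the model, and Section III states the main results. Section IV presents the estimator behind the upper bounds, and Section V applies it to sparse image deblurring. Proofs appear in the appendices.

## II. Local Measurement Pairs

We write $\operatorname{mmse}(X|O)=\mathbb E\|X-\mathbb E[X|O]\|^2$. For $A\subset\mathbb Z^d$, the variables located in $A$ are denoted $X_A$, and $\partial A$ is the set of lattice edges with exactly one endpoint in $A$. The letters $c,C$ denote positive constants that depend only on parameters declared fixed. We use the I–MMSE relation [14]: if $G$ is standard Gaussian and independent of $(X,O)$, then, in nats,
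$$\frac{d}{ds}I(X;\sqrt sX+G\,|\,O)=\tfrac12\operatorname{mmse}(X\,|\,O,\sqrt sX+G).\tag{1}$$

Let $\Lambda\subset\mathbb Z^d$ be a cube with $M$ sites. A *local system* is a model
$$Y=\mathbf HX+U,\qquad Z=X+V,\qquad V\sim\mathcal N(0,\sigma_V^2\mathbf I),\tag{2}$$
with the following properties.

- Each site holds at most $b$ entries of $X$ and at most $b$ entries of $Y$.
- The matrix $\mathbf H$ couples only sites within $\ell_\infty$ distance one.
- All entries of $X$, $U$ and $V$ are independent, and each entry of $X$ takes two values in $[-1,1]$.

The laws of the entries of $X$ and $U$ may vary with position. Any fixed range reduces to range one by grouping sites.

An *algorithm of cost $\tau$* is a Boolean circuit of size at most $\tau$. It may read binary digits of the prior's parameters, of $\mathbf H$, of the measurements, and of the likelihood table of each scalar measurement, normalized to have maximum one. Its *excess error* is
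$$\frac1M\Big(\mathbb E\|X-\hat X\|^2-\operatorname{mmse}(X|Y,Z)\Big).$$
For fixed $b$ and $\sigma_V$, let $\Delta_d(M,\tau)$ be the minimum, over algorithms of cost $\tau$, of the worst-case excess error over local systems.

The lower bounds use the following form of the LPN assumption [15], with a fixed $\alpha\in(0,1]$.

**Assumption 1.** *Let $\mathbf A\in\mathbb F_2^{20k\times k}$ and $R\in\mathbb F_2^k$ be uniform, and let $E$ have independent Bernoulli$(1/20)$ entries. For some $c>0$ and all large $k$, no circuit of size $2^{ck^\alpha}$ distinguishes $(\mathbf A,\mathbf AR+E)$ from a uniform pair with advantage greater than $2^{-ck^\alpha}$.*

The number of samples is linear in $k$, so even $\alpha=1$ is consistent with known algorithms. Throughout, $M$ is sufficiently large and
$$M^2\le\tau\le2^{M^{\alpha/20}}.\tag{3}$$

## III. The Cost of Approaching the MMSE

We begin with images.

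**Theorem 1.** *Fix $b$ and $\sigma_V>0$. Then*
$$\Delta_2(M,\tau)\le C(\log\log\tau)^{-3/4}.$$
*If Assumption 1 holds and $b$ exceeds an absolute constant, then for every fixed $\eta>0$,*
$$\Delta_2(M,\tau)\ge c(\log\log\tau)^{-3/4-\eta}.$$

*Proof:* See Appendices C and F.

In particular, the best excess error achievable in polynomial time is $(\log\log M)^{-3/4+o(1)}$ under Assumption 1. In three dimensions it does not tend to zero.

**Theorem 2.** *Suppose Assumption 1 holds, and fix $\sigma_V>0$ and $\eta\in(0,1)$. There is a constant $b$ such that, for all $M,\tau$ satisfying (3), there is a random three-dimensional local system with the following properties. Its prior is nonrandom, and $D=\operatorname{mmse}(X|Z)\ge cM$. On average over the system,*
$$\operatorname{mmse}(X|Y,Z)\le\eta D,$$
*whereas every algorithm of cost $\tau$ has*
$$\mathbb E\|X-\hat X\|^2\ge(1-\eta)D.$$

*Proof:* See Appendix E.

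The hard systems in Theorems 1 and 2 depend on $\sigma_V$. The next result shows that they must.

**Theorem 3.** *Fix $b$, $d\in\{2,3\}$ and a compact interval $J\subset(0,\infty)$ of values of $s=\sigma_V^{-2}$. There is an algorithm of cost $\tau$ whose excess error, integrated over $s\in J$, is at most $C(\log\tau)^{-1/(d-1)}$ for every local system.*

*Conversely, suppose that Assumption 1 holds, $d=2$, and $b$ exceeds an absolute constant. There is a random local system, chosen independently of $\sigma_V$, on which every algorithm of cost $\tau$ has average excess error at least $c(\log\tau)^{-1/\alpha}$ at every $s\in J$.*

*Proof:* See Appendices C and D.

The first half is a quantitative Gaussian version of the argument in [5]. For $d=2$ and $\alpha=1$, the two halves match.

*a) Partially linear estimation:* The estimator $\mathbb E[X|Z]$ is partially linear, so the PLMMSE error is at most $D$. On the systems of Theorem 2, PLMMSE estimation is therefore optimal among efficient methods up to a factor $1-\eta$. The minimax theorem of [1] justifies this estimator when the joint law is only partly known. Here the law is fully known, and the obstacle is computation.

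*b) The hard systems:* Apart from auxiliary entries of very small amplitude, their coefficients are independent Bernoulli variables of any prescribed sparsity. Their filters vary in space, and the noise $U$ is not Gaussian. We claim no lower bound for shift-invariant blur with Gaussian noise.

## IV. Estimation From Blocks

The upper bounds are attained by cutting $\Lambda$ into cubes $B$ of side $L$ and computing $\mathbb E[X_B|Y_B,Z_B]$ in each. The analysis of this estimator needs neither independent coefficients nor linear measurements. It uses the *area law*
$$I(X_A,Y_A;X_{A^c},Y_{A^c})\le\kappa|\partial A|\quad\text{for all finite }A\subset\mathbb Z^d,\tag{4}$$
where variables outside $\Lambda$ are set to zero.

**Theorem 4.** *Let $d=2$ and fix $b,\kappa,\sigma_V$. Suppose that $(X,Y)$ satisfies (4), and that each site holds at most $b$ entries of $X$, each with fourth moment at most $\kappa$. Let $Z=X+V$, where $V\sim\mathcal N(0,\sigma_V^2\mathbf I)$ is independent of $(X,Y)$. Then every square $B$ of side $L\ge2$ satisfies*
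$$\operatorname{mmse}(X_B|Y_B,Z_B)-\operatorname{mmse}(X_B|Y,Z)\le\frac{CL^2}{(\log L)^{3/4}}.$$

*Proof:* See Appendix A.

The intuition is as follows. The empirical noise power in a region of diameter $r$ fluctuates by about $1/r$. If distant measurements reduced the error by $g$ per pixel, this fluctuation would change the information that the region shares with its exterior by about $gr$. In the plane, this has the same order as the limit imposed by (4). A region with a rough boundary can collect favorable fluctuations from all scales, which forces $g$ to be small.

Every local system satisfies (4). Indeed, the two sides are independent given the coefficients within distance one of both $A$ and $A^c$. These coefficients have entropy at most $3^db|\partial A|\ln2$.

## V. Application to Sparse Image Deblurring

Consider the blurred/noisy image model of [1]. There $X=\boldsymbol\Psi W$ for an orthogonal wavelet basis $\boldsymbol\Psi$, the entries of $W$ are independent mixtures of two zero-mean Gaussians, and $U$ is white Gaussian noise of variance $\sigma_U^2>0$. Suppose that the variances are bounded, the blur and the wavelets have fixed finite supports, and the number of wavelet levels is fixed.

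After grouping coefficients into sites and replacing $Z$ by $\boldsymbol\Psi^TZ$, the filter $\mathbf H\boldsymbol\Psi$ has bounded range and bounded entries. Deleting its entries between $A$ and $A^c$ makes the two sides independent. The divergence of the true law from this product law is at most $C|\partial A|/\sigma_U^2$, which gives (4).

The block estimate is a weighted sum of $2^{O(L^2)}$ linear estimates, one for each pattern of mixture components near $B$. By Theorem 4, an excess error $\varepsilon$ is thus attained with
$$M\exp\exp(C\varepsilon^{-4/3})$$
operations on real numbers, at every fixed pair of positive noise levels. This is a statement about complexity; the constant is far too large for practical use.

## VI. Conclusions

Assuming the hardness of LPN, we determined the worst-case cost of approaching the MMSE from local measurement pairs. For images it is linear in the number of pixels and doubly exponential in $\varepsilon^{-4/3+o(1)}$. For volumes, an efficient estimator may gain almost nothing from a filtered measurement that removes almost all of the optimal error. It remains open whether such behavior occurs with a shift-invariant filter, identically distributed coefficients and Gaussian noise.

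## Appendix A: Proof of Theorem 4

We use the following lemma.

**Lemma 1.** *Let $K\ge1$ be an integer, $q=\lceil\sqrt K\rceil$ and $n=4q8^K$. For $j\in[n]^2$, let $\gamma_j:\mathbb R^{n^2}\to[0,\Gamma]$ be measurable. Suppose that for every $A\subset[n]^2$ there is a Lipschitz function $\Phi_A$ of $(\xi_j)_{j\in A}$ with*
$$0\le\Phi_A\le|\partial A|,\qquad \partial\Phi_A/\partial\xi_j\ge\gamma_j(\xi)\ \text{ a.e., for all }j\in A.$$
*Then a standard Gaussian $\xi$ satisfies $n^{-2}\sum_j\mathbb E\gamma_j(\xi)\le CK^{-3/4}+C\Gamma/K$.*

*Proof:* See Appendix B.

Rescale so that $\sigma_V=1$, pad every site to $b$ entries, and assume $L$ is large. Take the largest $K$ with $n\le L^{1/20}$, so that $K\ge c\log L$, and put $\ell=\lfloor L/n\rfloor$. It suffices to treat a subsquare of side $n\ell$, since the remaining sites contribute $O(nL)$. We call this subsquare $B$ and divide it into $n^2$ cells of side $\ell$. Cell $j$ carries a vector $X_j\in\mathbb R^m$, where $m=b\ell^2$.

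*Step 1: An auxiliary experiment.* We turn the fluctuations of the noise power into explicit parameters. Let $t_0=m^{-1/4}$ and
$$t_j=\big(t_0+\sqrt{2/m}\,\xi_j\big)_+,\qquad R_j=\big(\sqrt{1-t_0}\,X_j+G_j,\ \sqrt{t_j}\,X_j+G_j'\big).$$
Here $\xi_j$ and $G'_j$ are standard Gaussian. The vector $G_j$ is standard Gaussian conditioned on $|\|G_j\|^2-m|\le1$, an event of probability at least $c/\sqrt m$. These variables are independent of one another and of $(X,Y)$.

For fixed $\xi$ and a set $A$ of cells, define
$$\Phi_A=\frac{I(R_A;X_{A^c},Y_{A^c}\,|\,Y_A)}{\kappa\ell},\qquad g_j=\operatorname{mmse}(X_j|Y_B,R)-\operatorname{mmse}(X_j|Y,X_{B^c},R).$$
By (4), $0\le\Phi_A\le|\partial A|$, with the boundary counted in cell edges. The numerator equals $I(R_A;X_A|Y_A)-I(R_A;X_A|Y,X_{A^c})$. By (1), its derivative in $t_j$, for $j\in A$, is
$$\tfrac12\big[\operatorname{mmse}(X_j|Y_A,R_A)-\operatorname{mmse}(X_j|Y,X_{A^c},R_A)\big]\ge g_j/2.$$
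The inequality holds because $R_{B\setminus A}$ is uninformative once $X_{A^c}$ is known.

Lemma 1 therefore applies with $\gamma_j=c\,g_j1\{t_j>0\}/m\le C$. Since $\mathbb P(t_j=0)\le e^{-c\sqrt m}$, we obtain
$$\operatorname{mmse}(X_B|Y_B,\xi,R)-\operatorname{mmse}(X_B|Y,X_{B^c},\xi,R)\le CL^2K^{-3/4}.\tag{5}$$

*Step 2: The effective noise.* Drop the cell index and put $s=1-t_0+t$. Given $\xi$, observing $R$ is equivalent to observing $Z^*=X+N$ and $N'$, where
$$N=\frac{\sqrt{1-t_0}\,G+\sqrt t\,G'}{s},\qquad N'=\frac{\sqrt t\,G-\sqrt{1-t_0}\,G'}{\sqrt s}.$$
We claim that
$$d_{\rm TV}\big(N,\mathcal N(0,\mathbf I)\big)\le Cm^{-1/9},\qquad I(N;\xi,N')\le C\log m.\tag{6}$$

The law of $N$ is rotation invariant, so for the first claim it suffices to study $\zeta=(m-\|N\|^2)/\sqrt{2m}$. For a standard Gaussian vector, this statistic is within $O(m^{-1/2})$ of $\mathcal N(0,1)$ in total variation, by Stirling's formula. In our case,
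$$\|N\|^2=\frac ms+\frac{(1-t_0)(\|G\|^2-m)+2\sqrt{t(1-t_0)}\langle G,G'\rangle+t(\|G'\|^2-m)}{s^2}.$$
Except with probability $O(1/m)$, both $|\langle G,G'\rangle|$ and $|\|G'\|^2-m|$ are at most $\sqrt m\log m$. Fix such $G,G'$.

For $|\xi|\le\log m$ we have $s=1+\sqrt{2/m}\,\xi$ and $t\in[t_0/2,2t_0]$. Hence $\zeta=\xi+r(\xi)$, with $|r|+|r'|\le Cm^{-1/8}\log m$. A change of variables shows that $\zeta$ is within $Cm^{-1/8}\log^2m$ of $\mathcal N(0,1)$. This proves the first claim.

Without the conditioning on $G$, the vectors $N$ and $N'$ would be independent given $\xi$, with laws $\mathcal N(0,\mathbf I/s)$ and $\mathcal N(0,\mathbf I)$. The conditioning multiplies their density by at most $C\sqrt m$. Comparison with two independent standard Gaussian vectors gives
$$I(N;\xi,N')\le\log(C\sqrt m)+\tfrac12\mathbb E\big[m\log s-(s-1)\|N\|^2\big].$$
The last term is $O(1)$, because $\mathbb E[\|N\|^2|\xi]=m/s+O(1)$ and $\log s-1+1/s\le4\xi^2/m$. This proves (6).

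*Step 3: Returning to $Z$.* Suppose that two joint laws of the signal and an observation have the same signal marginal and are within $\delta$ in total variation. Their MMSEs then differ by at most $C\delta^{1/3}$ per entry. Indeed, clipping an entry at level $a$ changes its MMSE by $O(1/a)$, and the MMSEs of the clipped entry differ by $O(a^2\delta)$.

By (6), exchanging $Z^*$ and $Z_B$ changes the joint law by at most $Cn^2m^{-1/9}$. It thus changes any MMSE of $X_B$ by $O(L^{2-1/30})$. In particular,
$$\operatorname{mmse}(X_B|Y,X_{B^c},\xi,R)\le\operatorname{mmse}(X_B|Y,Z)+O(L^{2-1/30}).\tag{7}$$

For the other term of (5), let $\delta=m^{-3/4}$ and $Z'=\sqrt\delta X_B+G''$, with fresh standard Gaussian noise. Put $O=(Y_B,Z^*)$ and $O'=(Y_B,\xi,R)$. By (1) and (6),
$$\begin{aligned}\tfrac\delta2\operatorname{mmse}(X_B|O,Z')&\le I(X_B;Z'|O)\le I(X_B;O'|O)+I(X_B;Z'|O')\\&\le Cn^2\log m+\tfrac\delta2\operatorname{mmse}(X_B|O').\end{aligned}$$
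On the left, replace $Z^*$ by $Z_B$. The pair $(Z_B,Z')$ is equivalent to one observation with noise $\mathcal N(0,\mathbf I/(1+\delta))$. This noise is within $C\delta n\sqrt m=Cnm^{-1/4}$ of standard noise in total variation. Consequently,
$$\operatorname{mmse}(X_B|Y_B,Z_B)\le\operatorname{mmse}(X_B|Y_B,\xi,R)+O(L^{2-1/30}).\tag{8}$$
Combining (5), (7) and (8) proves the theorem. ∎

## Appendix B: Proof of Lemma 1

*A random region.* Number the rows from $-n/2$ to $n/2-1$. For $k=1,\dots,K$, put $h_k=4\cdot8^{K-k}$ and $u_k=qh_k$. Split the columns into $8^k$ intervals of length $u_k$, and give each interval an independent uniform sign.

Starting from $f_0=0$, obtain $f_k$ from $f_{k-1}$ by adding, on each level-$k$ interval, its sign times the tent
$$h_k\big(1-|(2x+1)/u_k-1|\big),\qquad x=0,\dots,u_k-1.$$
Let $A=\{(x,y):y\le f_K(x)\}$.

The *tile* $F$ of a level-$k$ interval consists of the sites with $x$ in the middle half of the interval and $-h_k/4\le y-f_{k-1}(x)<h_k/4$. It has $u_k^2/(4q)$ sites, and its position depends only on the signs at levels below $k$.

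The tile is at vertical distance at least $h_k/4$ from $f_k$. In contrast, $f_K$ and all tiles of higher level lie within $h_k/7$ of $f_k$. Hence the tiles are disjoint. A tile lies inside $A$ if its sign is positive, and outside $A$ otherwise.

The increment of $f_K$ between cyclically adjacent columns is a sum of $K$ independent centered terms, each bounded by $2/q$. Its mean absolute value is therefore at most $2$. Thus the expected boundary of $A$ on the $n\times n$ torus is at most $5n$. Apply one uniform cyclic shift to $A$ and all tiles. Afterwards $\mathbb E|\partial A|\le9n$ in $\mathbb Z^2$.

*Moving the field.* Let $e_F=1_F/\sqrt{|F|}$. Start from an independent standard Gaussian $\xi$, and process the tiles one at a time, from level $K$ down to level $1$. At tile $F$, replace the component $\langle\xi,e_F\rangle$ by its absolute value times the sign of $F$.

Before each move, the current field is standard Gaussian, and it is independent of the shift and of all unprocessed signs. This follows by induction: the position of $F$ is determined by the shift and the other unprocessed signs, and averaging over the sign of $F$ preserves the Gaussian law.

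A negative tile leaves $\Phi_A$ unchanged. At a positive tile, the component moves upward, and it passes through the value $t$ with probability $\mathbb P(\mathcal N(0,1)>|t|)$. Let $\omega(t)$ be the ratio of this probability to the standard Gaussian density. This function is positive and bounded. The total increase of $\Phi_A$ is at most $|\partial A|$, so
$$9n\ge\frac12\,\mathbb E\sum_F\frac{\omega(\langle\xi,e_F\rangle)}{\sqrt{|F|}}\sum_{j\in F}\gamma_j(\xi),\tag{9}$$
where $\xi$ is now independent of the tiles.

*Averaging over levels.* A site $j$ lies in a level-$k$ tile with probability $8^k|F|/n^2=\sqrt{|F|}/(2n\sqrt q)$. Let $F_{j,k}$, independent of $\xi$, have the conditional law of that tile. Put
$$\Omega_j=\frac1K\sum_{k=1}^K\omega(\langle\xi,e_{F_{j,k}}\rangle).$$
Then (9) reads $\sum_j\mathbb E[\gamma_j\Omega_j]\le36n^2\sqrt q/K$.

Given the tiles, the arguments of $\omega$ are standard Gaussians with correlations at most $8^{-|k-k'|}$. By Hermite expansion, functions of two such variables are no more correlated than the variables themselves. Hence $\Omega_j$ has mean $\sqrt{2/\pi}$ and variance at most $C/K$. Chebyshev's inequality gives $\mathbb E\gamma_j\le C\,\mathbb E[\gamma_j\Omega_j]+C\Gamma/K$, and the lemma follows. ∎

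## Appendix C: Proof of the Upper Bounds in Theorems 1 and 3

Given $(Y_B,Z_B)$, the posterior of the coefficients within distance one of $B$ is proportional to a product of $O(L^d)$ local factors with values in $[0,1]$. Dynamic programming over slices computes its marginals in $2^{O(L^{d-1})}$ operations.

A factor evaluated at the true configuration is smaller than $u$ with probability at most $Cu$. Thus, except with probability $CL^d2^{-L}$, the normalizing sum is at least $2^{-CL^{d+1}}$. Polynomially many digits in $L$ therefore suffice, at an additional error of $O(L^d2^{-L})$ per site.

With $L=\lfloor(c\log\tau)^{1/(d-1)}\rfloor$, the total cost is at most $\tau$ by (3). The upper bound in Theorem 1 now follows from Theorem 4.

For Theorem 3, relation (1) shows that $\frac{d}{ds}I(Z_B;X_{B^c},Y_{B^c}|Y_B)$ is at least half of $\operatorname{mmse}(X_B|Y_B,Z_B)-\operatorname{mmse}(X_B|Y,Z)$. By (4), the integral of this difference is at most $2\kappa|\partial B|$, which is $O(1/L)$ per site. ∎

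## Appendix D: Keyed Sources and the Lower Bound in Theorem 3

Entropies are measured in bits from now on. Fix $p\in(0,1)$. A *keyed source* consists of a vector $S$ of independent Bernoulli$(p)$ signal bits, independent uniform auxiliary bits, and two $\mathbb F_2$-linear functions of these bits: a *public string* $P$ and a *key* $T$.

Let $Z_s=\sqrt sS+G$ with standard Gaussian noise, and let $h(s)=H(T|P,Z_s)$. By (1),
$$-2\ln2\cdot h'(s)=\operatorname{mmse}(S|P,Z_s)-\operatorname{mmse}(S|P,T,Z_s).\tag{10}$$

A *layout* is a circuit of XOR and copy gates placed on the lattice. Each gate reads bits within distance one, and each site holds a bounded number of inputs, gates and outputs. A binary matrix with at most $w$ rows and columns has a planar *crossbar* layout of side $O(w)$.

### 1. Hiding the key

Let $k=\lceil(C_0\log\tau)^{1/\alpha}\rceil$, with $C_0$ large. Following [12], a *commitment* to a string $t$ of at most $k$ bits, padded with zeros, is
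$$\mathbf AR+\mathbf A't+E.$$
Here $\mathbf A,\mathbf A'$ are known uniform $20k\times k$ matrices, and $R,E$ are hidden and distributed as in Assumption 1. All four are drawn afresh for each commitment.

Except with probability $2^{-ck}$, the matrix $(\mathbf A,\mathbf A')$ maps every nonzero vector to one of weight at least $6k$, and $E$ has weight below $3k$. The commitment then determines $t$.

**Lemma 2.** *Suppose that a keyed source, together with commitments to all its key bits, has a layout in a cube of side $\rho\le M^{1/d}$. Let $a=\sigma_V\sqrt s\in(0,1]$. There is a random local system with nonrandom prior, made of $\nu\ge M/(2\rho)^d$ copies of the source, such that on average over the system,*
$$\operatorname{mmse}(X|Y,Z)\le\nu a^2\operatorname{mmse}(S|P,T,Z_s)+o(1),$$
*while every algorithm of cost $\tau$ has*
$$\mathbb E\|X-\hat X\|^2\ge\nu a^2\operatorname{mmse}(S|P,Z_s)-o(1).$$

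*Proof:* Pack $\Lambda$ with independent copies of the layout. Attach to each input its own bit, and to each gate a fresh uniform bit. These bits form $X$, after scaling the signal bits by $a$ and all other bits by $M^{-3}$.

For each gate, $\mathbf H$ forms the integer sum of the bits attached to the gate and its predecessors. For each bit of $P$ or of a commitment, it selects the bit attached to that output. Each entry of $U$ is uniform on the even integers in $[-2M^3,2M^3]$.

The parities of the gate measurements are independent uniform bits, independent of the inputs. Moreover, the bit attached to a gate equals its value in the circuit plus a known linear function of these parities. The parities of $Y$ are thus equivalent to $P$, the commitments, and independent noise. They determine all keys except with probability $CM2^{-ck}$. The small entries of $X$ have total energy $o(1)$, so the first inequality follows.

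For the second inequality, clip the algorithm's outputs to $[-1,1]$ and count only the loss on the signal entries, which is $O(M)$. Replace every integer sum in $Y$ by its parity. Replace $Z$ on the small entries by pure noise. These changes alter the joint law by $O(M^{-2})$ in total variation, and hence the expected loss by $o(1)$.

Next replace the $O(M)$ commitments by uniform strings, one at a time. An LPN challenge $(\mathbf A,y)$ interpolates between two consecutive experiments through the string $y+\mathbf A't$. All other randomness can be fixed by averaging. Each digit read by the algorithm is then a fixed function of at most one parity and one entry of $\mathbf A$, and the parities are computable in polynomial size.

Comparing the loss, computed to within $1/M$, with a threshold thus gives a distinguisher of size $\tau^{O(1)}$. For large $C_0$, Assumption 1 implies that all replacements together change the expected loss by $o(1)$. In the final experiment, the data tell nothing about $S$ beyond $(P,Z_s)$. ∎

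To prove the lower bound in Theorem 3, take $k$ signal bits, an empty $P$, the key $T=S$, and $a=1$. A single commitment fits in a square of side $O(k)$. Lemma 2 gives an excess error of at least $ck/k^2\ge c(\log\tau)^{-1/\alpha}$, uniformly over $s\in J$. ∎

For the other lower bounds, we commit to each key bit separately. Suppose that the source has a layout of side $\rho\ge Ck^2$, and that its key bits leave along distinct axis-parallel lines. Group adjacent lines into planar strips of width $O(k)$, and place the crossbars for each strip one after another along it. The result has side $O(\rho)$.

### 2. Merging sources

Put $s_0=\sigma_V^{-2}$. A source has *type* $(w,\delta,\lambda)$ if its key has $w$ bits and, on some subinterval of $[s_0/2,s_0]$, the function $h$ decreases by at least $\delta$ at an average rate of at least $\lambda$. At some point of that interval, (10) is at least $2\lambda\ln2$.

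For $0<\theta\le\delta$, cut off as many consecutive pieces with decrease $\theta$ as possible, and take the shortest. This gives a subinterval $[s^-,s^+]$ with
$$h(s^-)-h(s^+)=\theta,\qquad \frac{\theta}{s^+-s^-}\ge\lambda\Big(1-\frac\theta\delta\Big).\tag{11}$$

We also need a hashing bound. Let $\Theta$ be a binary vector, $O$ an observation, and $\mathbf G$ an independent random linear map. Jensen's inequality gives
$$H(\Theta|O,\mathbf G,\mathbf G\Theta)\le\mathbb E\log_2\sum_x\frac{\mathbb P(x|O)}{\mathbb P(\Theta|O)}\,\mathbb P_{\mathbf G}(\mathbf Gx=\mathbf G\Theta).\tag{12}$$
Finally, $\iota=-\log_2\mathbb P(T|P,Z_s)$ has mean $h(s)$ and satisfies $\mathbb P(\iota>w+u)\le2^{-u}$. Its standard deviation is therefore at most $4w$.

**Lemma 3.** *Let $\nu$ be a perfect square and $z\ge14$ an integer, with $\theta=zw/\sqrt\nu\le\delta$. From $\nu$ independent copies of a source of type $(w,\delta,\lambda)$, one can form a source of type $(w',w'/2,\lambda')$ on a subinterval of the original interval, where*
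$$w'=zw\sqrt\nu,\qquad\lambda'=\nu\lambda(1-\theta/\delta)(1-7/z).$$
*The additional public bits and the new key are obtained by applying two Toeplitz matrices, each with at most $\nu w$ rows, to the old keys.*

*Proof:* Take the interval (11), and let $\Theta$ be the concatenation of the old keys. Publish $r=\lceil\nu h(s^+)\rceil$ hash bits of $\Theta$, and use $w'=\nu\theta$ further hash bits as the new key. Choose the two Toeplitz matrices independently and uniformly. Each then maps every nonzero vector to a uniform vector.

Let $e^+$ be the remaining entropy of $\Theta$ at $s^+$, given the noisy data and all public bits. Let $e^-$ be the remaining entropy at $s^-$, given also the new key. In both cases the number of hash bits is at least $\nu h(s)$. By (12), each remaining entropy has expectation at most
$$1+\mathbb E\Big(\sum_{j=1}^\nu\iota_j-\nu h(s)\Big)_+\le1+2w\sqrt\nu.$$
Fix matrices for which $e^++e^-\le2+4w\sqrt\nu$.

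The conditional entropy of the new key is at most $e^+$ at $s^+$. At $s^-$ it is at least $\nu h(s^-)-r-e^-\ge w'-1-e^-$. It therefore decreases by at least $w'(1-7/z)$, and (11) gives the stated rate. ∎

## Appendix E: Proof of Theorem 2

*The source.* Let $\mathsf m(s)$ be the MMSE of one signal bit given its noisy copy, and put $\eta'=\eta/4$. Choose an interval ending at $s_0$ on which $(1-\eta')\mathsf m(s)\le\mathsf m(s_0)$. On this interval, a single bit serving as its own key has rate at least $\mathsf m(s_0)/(2\ln2)$.

Apply Lemma 3 with $z$, and then $\nu$, sufficiently large. This gives a constant-size source of type $(w_0,w_0/2,\lambda_0)$ that retains a fraction $1-\eta'$ of the rate per signal bit. We put one copy of it at each site.

At levels $i=1,2,\dots$, apply Lemma 3 with $z_i=2^{i+i_0}$ and $\nu_i=z_i^{12}$. For large $i_0$,
$$\prod_i(1-2z_i^{-5})(1-7/z_i)\ge1-\eta'.$$
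If the level-$i$ source has $N$ signal bits, then (10) is at least $(1-3\eta')N\mathsf m(s)$ for some $s$ in the interval. Both terms on the right of (10) lie in $[0,N\mathsf m(s)]$. Therefore
$$\operatorname{mmse}(S|P,Z_s)\ge(1-3\eta')N\mathsf m(s),\qquad\operatorname{mmse}(S|P,T,Z_s)\le3\eta'N\mathsf m(s).\tag{13}$$

*The layout.* The level-$i$ source occupies a cube of side $\rho_i=\prod_{j\le i}z_j^4$, and its key has $w_i=w_0\rho_i^{7/4}$ bits. Its last merging step has $\nu_iw_{i-1}=\rho_i^{7/4+o(1)}$ inputs.

Multiplication by a fixed Toeplitz matrix is polynomial multiplication over $\mathbb F_2$. On $w$ inputs, it has XOR circuits of size $w^{1+o(1)}$ [16]. The merging circuit is thus a bounded-degree graph with $\rho_i^{7/4+o(1)}$ vertices.

Draw this graph on the *level-$i$ grid*, whose nodes have all coordinates congruent to $2^{i-1}$ modulo $2^i$. The grid has side $t=\rho_i/2^i=\rho_i^{1-o(1)}$. For large $i$, its $t^2$ vertical lines outnumber the vertices.

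We show by induction that the key can be delivered at any prescribed nodes on distinct vertical lines, with a bounded load per site. The first finitely many levels have bounded size and can be drawn arbitrarily.

Place the inputs on distinct vertical lines, each inside the subcube that produces it. This is possible because $\nu_iw_{i-1}\le t^2$. Have the subcube deliver each bit at that position minus $2^{i-2}(1,1,1)$, which is a node of its own grid, and join the two positions by three segments. Place the gates on distinct vertical lines as well. Each line now holds at most three vertices.

We route the edges as in [17]. An edge from $u$ to $v$ runs vertically to a chosen height, then in the $x$ direction, then in the $y$ direction, and finally vertically to $v$. Each edge shares its starting $y$ coordinate or its final $x$ coordinate with $O(t)$ others. Color the edges greedily with $O(t)$ colors so that such pairs differ, and assign $O(1)$ colors to each height. Every site then carries $O(1)$ wires of this level.

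A site used at level $i$ has a coordinate of $2$-adic valuation $i-1$ or $i-2$. Each site is thus used by at most six of these levels, which completes the induction.

*Conclusion.* Take the first level with $\rho_i\ge Ck^2$, and add the commitments. Since $\rho_i=k^{2+o(1)}$, the layout fits in $\Lambda$ by (3). The system of Lemma 2 has $D=\nu a^2N\mathsf m(s)+o(1)\ge cM$. Lemma 2 and (13) now prove the theorem. ∎

## Appendix F: Proof of the Lower Bound in Theorem 1

We use the following form of the Leighton–Shor bound [9, Proposition 2.2 and (11)]. For independent standard Gaussians $g_j$ on $[n]^2$ and $u>0$,
$$\mathbb P\Big(\max_{A\ne\emptyset}\frac{|\sum_{j\in A}g_j|}{|\partial A|}>C(\log n)^{3/4}+u\Big)\le2e^{-u^2/2}.\tag{14}$$
It is given there for connected sets, and it extends to all sets by summing over components.

Let $n=\lceil Ck^2\rceil$ and $q=\lceil(\log n)^{3/4}\rceil$.

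*Step 1: A cell.* Start from a constant-size source of type $(w_0,w_0/2,\lambda_0)$, as in Appendix E. Apply Lemma 3 repeatedly with $z=14$ and a fixed square $\nu\ge56^2$. Each step multiplies $w$ by $14\sqrt\nu$, and $\lambda$ by at least $\nu/4$. For large $\nu$, this gives $\lambda_i\ge cw_i^{2-\eta/2}$.

To lay out a step, arrange the copies in a square array with corridors between them, giving each key bit its own track, and append a crossbar. The sides satisfy $\rho_i\le\sqrt\nu\rho_{i-1}+Cw_{i-1}$, so $\rho_i=O(w_i)$. The load per site is an absolute constant.

Stop at the first key length $w_*\ge(\log n)^2$. Split the key into $q$ pieces of $w=\lceil w_*/q\rceil$ bits, padding with zeros. By the chain rule, some piece, conditioned on the earlier ones, accounts for at least a fraction $1/q$ of the entropy decrease. Publish the earlier pieces and keep that piece as the key. The result is a *cell* of side $O(w_*)$ and type $(w,w/4,\lambda)$, with
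$$\lambda\ge cw_*^{2-\eta/2}/q.\tag{15}$$

*Step 2: A network of cells.* Let $\beta=C_1wq$, with a large integer constant $C_1$. Choose the interval (11) with $\theta=2\beta/n\le w/8$. Its length is at most $4\beta/(n\lambda)$.

Arrange $n^2$ independent cells in a square. Put $\beta$ auxiliary bits on every edge between adjacent cells, and on each of the $4n$ outer edges. The bits on the outer edges form the new key.

Let $\mu=h(s^-)$ and $\mu_j=\lfloor\mu j_1\rfloor-\lfloor\mu(j_1-1)\rfloor$ for $j=(j_1,j_2)$. Summing along rows gives $|\sum_{j\in A}(\mu_j-\mu)|\le|\partial A|$ for every set $A$ of cells.

Cell $j$ publishes $2\beta+\mu_j$ independent uniformly random linear combinations of its own key and the bits on its four edges. Since $\beta=O(w_*)$, the network has a layout of side $O(nw_*)$.

*Step 3: Fluctuations.* Let $\iota_j$ be the variable $\iota$ of cell $j$. At either endpoint $s$, put
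$$\Xi=\max_A\Big[\sum_{j\in A}\big(\iota_j-h(s)\big)-\frac{\beta}{100}|\partial A|\Big].$$
We claim that $\mathbb E\Xi\le1$ for large $n$.

Truncating each $\iota_j$ at $2w$ costs at most $2n^22^{-w}=o(1)$ in expectation. The centered truncated variables lie in $[-2w,2w]$, so they are dominated in convex order by $3wg_j$. The maximum is convex in these variables. For large $C_1$, (14) thus gives $\mathbb E\Xi\le o(1)+Cn^2we^{-q^2/2}=o(1)$.

*Step 4: The entropy decrease.* Let $\Theta$ collect all cell keys and edge bits, and define $e^\pm$ as in Lemma 3. In (12), group the competitors $x$ by the set $A$ of cells at which $x$ differs from $\Theta$, either in the cell key or on an incident edge.

Write $|\partial A|=v+o$, where $o$ counts the outer edges at $A$ and $v$ counts the edges to other cells. The number of edges on which $x$ may differ is $2|A|-v/2-o/2$ if the new key is given, and $2|A|-v/2+o/2$ otherwise. The competitor matches the new public bits with probability $2^{-\sum_{j\in A}(2\beta+\mu_j)}$. The group therefore contributes at most
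$$2^{\sum_{j\in A}(\iota_j-\mu_j)-\beta v/2\mp\beta o/2}$$
to the sum in (12), with the upper sign when the key is given.

A set is determined by its boundary, so $\sum_A2^{-\beta|\partial A|/100}\le(1+2^{-\beta/100})^{4n^2}\le2$. At $s^-$, with the key given, we conclude that $\mathbb Ee^-\le1+\mathbb E\Xi\le2$.

At $s^+$ we have $h(s^+)=\mu-2\beta/n$, and therefore
$$\mathbb Ee^+\le2+\beta\max_A\Big[-\frac{2|A|}{n}-0.47v+0.53o\Big].$$
Counting separately in each row and column gives $o\le v+4|A|/n$. Since also $o\le4n$, we obtain $\mathbb Ee^+\le2+0.24\beta n$. Fix the linear combinations so that $e^++e^-\le4+0.24\beta n$.

Before the new bits are published, the conditional entropy of $\Theta$ at $s^-$ is $n^2\mu+2n(n+1)\beta$. At most $n^2(2\beta+\mu)+4n$ new bits are published. The new key thus has conditional entropy at least $2\beta n-4n-e^-$ at $s^-$, and at most $e^+$ at $s^+$. The decrease is at least $\beta n$, and its average rate is at least $n^2\lambda/4$.

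*Step 5: Conclusion.* Add the commitments. The layout has side $O(nw_*)$ and fits in $\Lambda$ by (3). Apply Lemma 2 at a point where $-h'\ge n^2\lambda/4$ for the network. There $a^2\ge1/2$. By (10) and (15), every algorithm of cost $\tau$ has average excess error at least
$$c\,\frac{n^2\lambda}{(nw_*)^2}\ge\frac{c}{q\,w_*^{\eta/2}}\ge c(\log n)^{-3/4-\eta}.$$
Since $\log n\le C\log\log\tau$, the lower bound follows. ∎

## References

[1] T. Michaeli, D. Sigalov and Y. C. Eldar, "Partially linear estimation with application to sparse signal recovery from measurement pairs," arXiv:1103.5639, 2011.

[2] P. Schniter, L. C. Potter and J. Ziniel, "Fast Bayesian matching pursuit," *Proc. Information Theory and Applications Workshop*, 2008.

[3] S. Gupta, A. Jalal, A. Parulekar, E. Price and Z. Xun, "Diffusion posterior sampling is computationally intractable," arXiv:2402.12727, 2024.

[4] J. Bruna and J. Han, "Posterior sampling with denoising oracles via tilted transport," arXiv:2407.00745, 2024.

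[5] A. El Alaoui and A. Montanari, "On the computational tractability of statistical estimation on amenable graphs," arXiv:1904.03313, 2019.

[6] Y. Imry and S.-K. Ma, "Random-field instability of the ordered state of continuous symmetry," *Phys. Rev. Lett.*, vol. 35, 1975.

[7] M. Aizenman and J. Wehr, "Rounding effects of quenched randomness on first-order phase transitions," *Commun. Math. Phys.*, vol. 130, 1990.

[8] P. Dario, M. Harel and R. Peled, "Quantitative disorder effects in low-dimensional spin systems," arXiv:2101.01711, 2021.

[9] J. Ding and M. Wirth, "Correlation length of the two-dimensional random field Ising model via greedy lattice animal," arXiv:2011.08768, version of July 2022.

[10] T. Leighton and P. Shor, "Tight bounds for minimax grid matching with applications to the average case analysis of algorithms," *Combinatorica*, vol. 9, 1989.

[11] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

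[12] A. Jain, S. Krenn, K. Pietrzak and A. Tentes, "Commitments and efficient zero-knowledge proofs from learning parity with noise," *Proc. ASIACRYPT*, 2012.

[13] B. Applebaum, Y. Ishai and E. Kushilevitz, "Cryptography by cellular automata or how fast can complexity emerge in nature?," *Proc. Innovations in Computer Science*, 2010.

[14] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[15] A. Blum, M. Furst, M. Kearns and R. J. Lipton, "Cryptographic primitives based on hard learning problems," *Proc. CRYPTO*, 1993.

[16] A. Schönhage, "Schnelle Multiplikation von Polynomen über Körpern der Charakteristik 2," *Acta Informatica*, vol. 7, 1977.

[17] A. N. Kolmogorov and Ya. M. Barzdin, "On the realization of networks in three-dimensional space," *Problemy Kibernetiki*, vol. 19, 1967.
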